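# Surrogate Losses That Are Unbounded Below: A Logarithmic Threshold for Consistent Fairness-Aware Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness-aware surrogate risk is a difference of two risks and can be unbounded below. The theory of Song, Yang, Chang, Lu and Liu (2026) therefore assumes well-posedness, meaning that every conditional risk is bounded below. This paper determines how far that assumption can be weakened when their algorithm is run with a kernel. We show that a convex, Fisher consistent surrogate is universally consistent with the Gaussian kernel if and only if the downhill slope of each conditional risk at score $t$ is $o(1/|t|)$, and is $O(1/|t|)$ uniformly. Descent like $-\log\log t$ is thus harmless, while descent like $-\log t$ is not. We prove a limiting calibration inequality that remains informative when the optimal surrogate risk is $-\infty$, and at the logarithmic rate we find the exact worst-case limiting excess risk. Well-posedness is not sufficient either. The fairness-aware exponential loss is well posed for every trade-off parameter, yet at infinitely many sample sizes its classifier can contradict the Bayes rule on almost the whole population.

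## 1 Introduction

Classifiers that affect people are often required to satisfy *Demographic Parity (DP)* or *Equal Opportunity (EO)*. Either requirement can be imposed by subtracting a cost-sensitive risk for the sensitive attribute from the risk for the label (Menon and Williamson, 2018). In practice, both 0–1 losses are replaced by surrogates $L$ and $\bar L$, and one minimizes $\mathcal R_L(f)-\lambda\mathcal R_{\bar L}(f)$.

Song et al. (2026) characterized the pairs $(L,\bar L)$ that have *Fairness-Aware Fisher Consistency (FAFC)* and proved a calibration inequality for them. Their results require each conditional surrogate risk to be bounded below, which they identify as a key limitation. For their logistic and hinge pairs, the requirement restricts $\lambda$. For their exponential pair it holds at every $\lambda$.

Earlier work treats two situations. For nonnegative convex losses, calibration leads to universally consistent kernel classifiers (Zhang, 2004; Steinwart, 2005; Bartlett et al., 2006). These proofs pass through the excess surrogate risk, which must be finite.

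For losses that are unbounded below, the results we know concern particular cases. Van Rooyen et al. (2015) obtain a regret bound for the linear loss by restricting to bounded scores. Long and Servedio (2021) show that this loss can fail for linear classifiers. Fairness relaxations can degenerate with flexible models (Bendekgey and Sudderth, 2021), and large scores can distort them (Yao et al., 2024). Closest to our work, Kwon and Zou (2023) introduce a margin loss that decreases like $-\log t$ and prove Bayes consistency of its kernel classifier under regularity conditions. To our knowledge, no necessary and sufficient condition has been given. Two questions remain.

**Q1 (Consistency).** What is the weakest condition that can replace well-posedness?

**Q2 (Calibration).** When that condition fails, how much excess fairness-aware risk can persist?

We answer both through the *descent rate*, the upper limit of $-tC'(t)$ for a conditional risk $C$. Our contributions are as follows.

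- **A necessary and sufficient condition.** Universal consistency holds exactly when the descent rate is zero (Theorem 3). This neither implies nor follows from well-posedness.
- **A calibration inequality and a matching lower bound.** In the limit, the mean descent rate takes the place of the excess surrogate risk (Theorem 5). For finite descent rates we give an explicit bound that holds for every universal kernel and is exact for the Gaussian kernel (Theorem 6). At the logarithmic rate, an explicit distribution defeats the entire population regularization path (Theorem 7).
- **Closed forms for specific surrogates.** The exponential pair has the largest possible worst-case excess risk, even with a shrinking bandwidth. Some ill-posed pairs are universally consistent. The loss of Kwon and Zou has worst-case limiting excess error $0.0797\ldots$.

## 2 Preliminaries

### 2.1 Fairness-Aware Classification and Surrogate Losses

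Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior. Let $(X,Y,A)\sim P$, where $X\in\mathcal X$ and the label $Y$ and sensitive attribute $A$ lie in $\{-1,1\}$. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$. Let $\bar\eta(x)$ be $\mathbb P(A=1\mid X=x)$ for DP and $\mathbb P(A=1\mid X=x,Y=1)$ for EO.

We call $Z=(\eta(X),\bar\eta(X))$ the *type* of $X$. For a Borel set $\mathcal K\subseteq[0,1]^2$, let $\mathcal P(\mathcal K)$ be the set of distributions with $Z\in\mathcal K$ almost surely. The attribute-aware setting corresponds to $\bar\eta\in\{0,1\}$.

The costs $\alpha,\bar\alpha\in(0,1)$ are fixed constants. So is the trade-off parameter, which is $\lambda\ge0$ for DP and $r=\lambda/\mathbb P(Y=1)$ for EO. For $z=(\eta,\bar\eta)$, the discriminant and the composite loss are

$$
\begin{aligned}
\text{DP:}\quad&D(z)=\eta-\alpha-\lambda(\bar\eta-\bar\alpha),&\ell(y,a,t)&=L(y,t)-\lambda\bar L(a,t),\\
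\text{EO:}\quad&D(z)=\eta-\alpha-r\eta(\bar\eta-\bar\alpha),&\ell(y,a,t)&=L(y,t)-r\mathbf 1\{y=1\}\bar L(a,t).
\end{aligned}
$$

As shown by Song et al. (2026), the excess fairness-aware risk of a score $f$ is

$$
e(f)=\mathbb E\big[|D(Z)|\,\mathbf 1\{\operatorname{sign}f(X)\ne\operatorname{sign}D(Z)\}\big].
$$

It is at most $B_{\max}:=\sup_{\mathcal K}|D|$. The conditional risk $C_z(t)$ is the mean of $\ell(Y,A,t)$ at a point of type $z$. The domain $\mathcal K$ is *well posed* if $\inf_tC_z(t)>-\infty$ for every $z\in\mathcal K$.

We do not assume well-posedness. Our standing assumptions are:

- **(A1)** The four functions $\ell(y,a,\cdot)$ are convex on $\mathbb R$ and differentiable at $0$.
- **(A2)** There is $\kappa>0$ with $C_z'(0)=-\kappa D(z)$ on $\mathcal K$.
- **(A3)** $D$ takes both signs on $\mathcal K$, and $C_z$ is coercive for some $z\in\mathcal K$ with $D(z)\neq0$.

Assumption (A2) is the identity to which the FAFC conditions (D1)–(D3) and (E1)–(E3) of Song et al. reduce. Assumption (A3) excludes degenerate cases.

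### 2.2 The Kernel Algorithm

Let $k$ be a continuous kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. Write $k_x=k(x,\cdot)$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. The Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ is universal for every bandwidth $\sigma>0$ (Steinwart and Christmann, 2008). The bandwidth is fixed unless we say otherwise.

Algorithm 1 of Song et al., with class $\mathcal H$ and a ridge penalty, and its population version are

$$
\hat f_n=\arg\min_{f\in\mathcal H}\frac1n\sum_{i=1}^n\ell(Y_i,A_i,f(X_i))+\rho_n\|f\|^2,
\qquad
f_\rho=\arg\min_{f\in\mathcal H}\mathbb E\,C_Z(f(X))+\rho\|f\|^2 .
$$

Let $\Lambda(T)$ be the largest absolute subgradient of the four losses on $[-T,T]$. We take a deterministic schedule with

$$
\rho_n\to0,\qquad\rho_{n+1}/\rho_n\to1,\qquad\Lambda\big(\Lambda(0)/\rho_n\big)=o(\rho_n\sqrt n).\tag{1}
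$$

Every schedule that decreases to zero slowly enough qualifies. For Lipschitz losses, the last condition is the usual $n\rho_n^2\to\infty$.

**Definition 1 (Universal Consistency).** The *worst-case limiting excess risk* is

$$
e_\infty(\mathcal K):=\sup_{P\in\mathcal P(\mathcal K)}\ \limsup_{n\to\infty}\ \mathbb E\,e(\hat f_n).
$$

The algorithm is *universally consistent on $\mathcal K$* if $e_\infty(\mathcal K)=0$.

The distribution is fixed before $n$ grows. A positive value therefore reflects a failure to converge, rather than slow convergence.

## 3 Universal Consistency for Fairness-Aware Classification

This section introduces the quantity that replaces well-posedness and answers Q1.

**Definition 2 (Descent Rate).** For a type $z$, let

$$
\omega_T(z):=\sup\{(-ts)_+:\ |t|>T,\ s\in\partial C_z(t)\},\qquad\omega(z):=\lim_{T\to\infty}\omega_T(z).
$$

The *descent rate of $\mathcal K$* is

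$$
\omega(\mathcal K):=\begin{cases}\sup_{z\in\mathcal K}\omega(z)&\text{if }\sup_{z\in\mathcal K}\omega_0(z)<\infty,\\ \infty&\text{otherwise.}\end{cases}
$$

We say that $C_z$ *descends linearly* if $\liminf_{|t|\to\infty}C_z(t)/|t|<0$.

For example, the tails $-\log\log t$, $-c\log t$ and $-\sqrt t$ give $\omega(z)=0$, $c$ and $\infty$, respectively.

**Theorem 3.** *The following statements are equivalent.*

1. *$\omega(\mathcal K)=0$.*
2. *The algorithm is universally consistent on $\mathcal K$ for every universal kernel.*
3. *The algorithm is universally consistent on $\mathcal K$ for some Gaussian kernel.*

Theorem 3 follows at once from Theorem 6 below.

**Remark 4 (Connection to Well-Posedness).** Let $H(z):=C_z(0)-\inf_tC_z(t)\in[0,\infty]$. Under (A2), this is the wrong-sign excess conditional risk of Song et al. For $s\in\partial C_z(t)$, convexity gives

$$
-ts\le C_z(0)-C_z(t),\qquad-ts\le2\{C_z(t/2)-C_z(t)\}.
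$$

Hence $\omega_0(z)\le H(z)$, and $H(z)<\infty$ implies $\omega(z)=0$. A uniform bound on $H$ is therefore sufficient for universal consistency. Section 5 shows that finiteness of $H$ at each type is neither sufficient nor necessary.

## 4 Calibration Inequality and Matching Lower Bound

We now turn to Q2. The calibration inequality of Song et al. bounds $\psi(e(f))$ by the excess surrogate risk, which may be infinite here. The next result keeps $\psi$ and changes the right-hand side.

**Theorem 5.** *Let $k$ be universal and $\omega(\mathcal K)<\infty$. Let $\psi:[0,B_{\max}]\to[0,\infty)$ be continuous and convex, with $\psi(0)=0$ and $\psi(|D(z)|)\le H(z)$ on $\mathcal K$. Then, for every $P\in\mathcal P(\mathcal K)$,*

$$
\psi\Big(\limsup_{n\to\infty}\mathbb E\,e(\hat f_n)\Big)\le\mathbb E\,\omega(Z).
$$

To describe the exact worst case, call $(t,s)$ an *overshoot* for $z$ if $s\in\partial C_z(t)$ and $sD(z)>0$. Such a score $t$ has the correct sign and lies at or beyond the minimizers of $C_z$. Define $\mathcal E(0)=0$ and, for $w\in(0,\infty]$,

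$$
\mathcal E(w):=\sup\left\{\Big(\frac1{|D(z)|}+\frac{\kappa}{|s|}+\frac{\kappa|t|}{w}\Big)^{-1}:\ z\in\mathcal K,\ (t,s)\text{ an overshoot for }z\right\}.\tag{2}
$$

By (A3), $\mathcal E(w)>0$ for all $w>0$.

**Theorem 6.** *Write $\omega=\omega(\mathcal K)$.*

1. *If $\omega<\infty$, then $e_\infty(\mathcal K)\le\mathcal E(\omega)$ for every universal kernel.*
2. *If $\omega<\infty$, then $e_\infty(\mathcal K)=\mathcal E(\omega)$ for every Gaussian kernel.*
3. *If $\omega=\infty$, then $e_\infty(\mathcal K)>0$ for every Gaussian kernel. If moreover no $C_z$ with $z\in\mathcal K$ descends linearly, then $e_\infty(\mathcal K)\ge\mathcal E(\infty)$. This last bound also holds for any deterministic bandwidths $\sigma_n\to0$.*

The role of the logarithm has a simple explanation. A Gaussian kernel function can be huge at one point while oscillating with bounded amplitude on an interval. Doubling the oscillation doubles the large score. Under logarithmic descent this earns a fixed reward, however large the score already is. The minimizer therefore keeps oscillating, and it can change sign where the Bayes rule does not.

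That large-margin points can force errors elsewhere is familiar for linear classifiers (Long and Servedio, 2010). Here the effect survives in a universal class.

The distributions behind the lower bounds $\mathcal E(\omega)$ depend on the schedule, and the failure occurs along a subsequence. At the logarithmic rate, a weaker bound holds for one explicit distribution and all penalties at once.

**Theorem 7.** *Let $k$ be Gaussian. Suppose that, for some $z_0\in\mathcal K$, the quantity $-tC'_{z_0}(t)$ stays between two positive constants as $t\to+\infty$. Suppose also that some $z_*$ with $C_{z_*}$ coercive is a limit both of points of $\mathcal K$ with $D>0$ and of points of $\mathcal K$ with $D<0$. Then there is $P\in\mathcal P(\mathcal K)$ such that*

$$
\inf_{\rho>0}e(f_\rho)>0 .
$$

*This distribution has three types, and its feature law is an equal mixture of a point mass and an arcsine law.*

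## 5 Application to Fairness-Aware Classification

For the logistic and hinge pairs of Song et al. with linear $\bar L$, the function $H$ is bounded on the well-posed domain, and every type outside it descends linearly. By Theorem 3, those domains cannot be enlarged. The following examples behave differently.

### 5.1 Fairness-Aware Exponential Loss

The exponential pair is $L_1(t)=(1-\alpha)e^{-t}$, $L_{-1}(t)=\alpha e^t$, $\bar L_1(t)=-(1-\bar\alpha)t$ and $\bar L_{-1}(t)=\bar\alpha t$. Under EO,

$$
C_z(t)=\eta(1-\alpha)e^{-t}+(1-\eta)\alpha e^t+r\eta(\bar\eta-\bar\alpha)t .
$$

For $0<\eta<1$ and every $r$, this function is strictly convex and coercive, and the pair is FAFC.

**Proposition 8.** *Let $r>0$, and let $\mathcal K$ be $(0,1)\times[0,1]$ or $(0,1)\times\{0,1\}$. Use a Gaussian kernel whose bandwidth is fixed or tends to zero. Let $\rho_n\to0$, $\rho_{n+1}/\rho_n\to1$ and $n\rho_n^2\to\infty$. For every $\epsilon>0$ and every $z\in\mathcal K$ with $D(z)\ne0$, some $P\in\mathcal P(\mathcal K)$ satisfies*

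$$
\limsup_{n\to\infty}\mathbb P\{Z=z,\ D(z)\hat f_n(X)<0\}\ge1-\epsilon .
$$

*In particular, $e_\infty(\mathcal K)=B_{\max}$.*

*Proof.* Take $M_j=j$ and $z_j=(1-e^{-2j},0)$. Then $C_{z_j}'(M_j)\to-r\bar\alpha$, so $-M_jC'_{z_j}(M_j)\to\infty$. Case B of Section 7.2 applies.

The second moment of $\partial_t\ell(Y,A,M_j)$ at type $z_j$ is bounded in $j$. As noted in Step 3 there, $n\rho_n^2\to\infty$ can then replace the last condition in (1).

By (6), the probability can be made arbitrarily close to $(1+|s_0|/|s_1|)^{-1}$. Here $s_0$ is a fixed slope, and the overshoot slope $|s_1|$ can be arbitrarily large. ∎

The same holds in the attribute-aware model with one function per group and the sum of their squared norms as penalty. Let $A$ be a fair coin independent of $(X,Y)$. The objective splits over groups, and the proof applies to the group $A=-1$ with $2\rho_n$ in place of $\rho_n$. A fraction $1-\epsilon$ of that group then receives the wrong decision.

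Proposition 8 does not contradict the excess-risk bound of Song et al. for this pair. The quantity $H(Z)$ is finite but need not be integrable, in which case their bound is uninformative.

### 5.2 A Family That Crosses the Threshold

Consider DP with $\alpha=\bar\alpha=\frac12$, $\lambda>0$ and $\mathcal K=[0,1]^2$. Put $B=B_{\max}=(1+\lambda)/2$. Let $\varphi$ decrease continuously from $\varphi(0)=1$ to $\varphi(\infty)=0$, and set

$$
\Psi(t)=\int_0^{|t|}(1-\varphi),\qquad L(y,t)=B\Psi(t)-\frac{yt}2+c,\qquad\bar L(a,t)=-\frac{at}2 .
$$

The constant $c$ is chosen so that $L\ge0$, and $\bar L$ is the usual covariance surrogate.

**Proposition 9.** *In each of the following cases $\mathcal K$ is not well posed. For a Gaussian kernel:*

1. *if $\varphi(t)=1/\{(1+t)\log(e+t)\}$, then $e_\infty(\mathcal K)=0$;*
2. *if $\varphi(t)=1/(1+t)$, then $e_\infty(\mathcal K)=B/8$;*
3. *if $\varphi(t)=(1+t)^{-p}$ with $0<p<1$, then $e_\infty(\mathcal K)\ge B/4$.*

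*Proof.* We have $C_z(t)=B\Psi(t)-D(z)t+c$, so $\kappa=1$ and no $C_z$ descends linearly. At the two corners where $|D|=B$, we have $H=B\int_0^\infty\varphi=\infty$.

Next, $-tC_z'(t)\le B|t|\varphi(|t|)$, with equality at those corners when $tD>0$. Thus $\omega(\mathcal K)$ equals $0$, $B$ and $\infty$ in the three cases.

An overshoot satisfies $|D|+|s|+B\varphi(|t|)=B$. In case 2, the Cauchy–Schwarz inequality gives

$$
\frac1{|D|}+\frac1{|s|}+\frac{|t|}B=\frac1{|D|}+\frac1{|s|}+\frac1{B\varphi(|t|)}-\frac1B\ge\frac8B,
$$

with equality at $|D|=|s|=B/3$ and $|t|=2$. In case 3, take $|D|=B/2$ and $|t|\to\infty$. Now apply Theorem 6. ∎

### 5.3 The Leaky Hockey Stick Loss

Taking $\lambda=0$ and $\alpha=\frac12$ gives ordinary classification, with excess misclassification error $2e(f)$. The loss of Kwon and Zou (2023) is $\phi(yt)$, where $\phi(u)=1-u$ for $u\le1$ and $\phi(u)=-\log u$ for $u>1$.

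**Proposition 10.** *With any universal kernel, this loss is consistent whenever $0<\eta(X)<1$ almost surely. Over all distributions, its worst-case limiting excess misclassification error with a Gaussian kernel is*

$$
\max_{1/2<\eta<1}\Big(\frac1{2\eta-1}+\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^{-1}=0.0797\ldots.
$$

*Proof.* Here $\kappa=2$ and $\omega_0\le1$. Also $\omega(z)=1$ if $\eta\in\{0,1\}$, and $\omega(z)=0$ otherwise. The first claim follows from Theorem 3.

For the second, take $\eta>\frac12$ by symmetry. The overshoots are the positive pairs with $s+\eta/t=1-\eta$. By the Cauchy–Schwarz inequality, the minimum of $1/s+t$ over them is $(1+\sqrt\eta)^2/(1-\eta)$. Substituting in (2) gives the stated value of $2\mathcal E(1)$. ∎

Theorem 7 applies to this loss and to case 2 of Proposition 9.

## 6 Conclusion

For ridge-penalized kernel classification with a convex FAFC surrogate, the exact replacement for well-posedness is a vanishing descent rate. At a finite positive rate, formula (2) gives the excess risk that can persist, and no universal kernel does worse than the Gaussian one.

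Some questions remain open. When $\omega(\mathcal K)=\infty$, we give only lower bounds in general, although the bound is exact for the exponential pair. Our sample results use deterministic tuning, and Theorem 7 concerns population minimizers at a fixed bandwidth. They do not rule out a consistent data-driven choice of both the bandwidth and the penalty.

## 7 Appendix

Lemmas 11–14, which are used throughout, are proved in Section 7.4.

All lower bounds use distributions on a line segment in $\mathcal X$. There we may take $d=1$ and rescale a fixed bandwidth to $1$. The Gaussian space then consists of the functions $f(x)=e^{-x^2/2}F(x)$, where $F(\zeta)=\sum_ma_m\zeta^m$ is entire with real coefficients and

$$
\|f\|^2=\sum_mm!\,a_m^2=\frac1\pi\int_{\mathbb C}|F(\zeta)|^2e^{-|\zeta|^2}\,d^2\zeta<\infty\tag{3}
$$

(Bargmann, 1961; Steinwart and Christmann, 2008, Section 4.4). In particular, $|F(\zeta)|\le e^{|\zeta|^2/2}\|f\|$. We write $k_x'$ for the element of $\mathcal H$ that represents $f\mapsto f'(x)$.

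### 7.1 Proof of Theorem 5 and Theorem 6(1)

We test the optimality condition against a fixed comparison function, in the spirit of the monotonicity method of Minty (1962).

*A pointwise inequality.* Fix $w\in[0,\infty)$ and $T>0$. Let $\tau_w(z)$ be the infimum of $|t|+w/|s|$ over the overshoots for $z$, with $\inf\emptyset=\infty$. Put

$$
h(z)=\operatorname{sign}(D(z))\min\{T,\tau_w(z)\},
$$

with $h(z)=0$ if $D(z)=0$. The functions $\tau_w$ and $\omega_T$ are Borel, because they can be computed from one-sided derivatives at rational $t$. We claim that, for all $t$ and all $s\in\partial C_z(t)$,

$$
s(t-h)+\max\{w,\omega_T(z)\}\ge(\kappa Dh+w)\,\mathbf 1\{D\ne0,\ tD\le0\}.\tag{4}
$$

If $D=0$, then $st\ge0$ and (4) holds. By symmetry, suppose $D>0$.

- If $t\le0$, then $s\le-\kappa D$, so $s(t-h)\ge\kappa Dh$.
- If $t>0$ and $s>0$, then $h\le t+w/s$, so $s(t-h)\ge-w$.
- If $0<t\le T$ and $s<0$, then every overshoot lies at or beyond $t$. Hence $h\ge t$ and $s(t-h)\ge0$.
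- If $t>T$ and $s<0$, then $s(t-h)\ge st\ge-\omega_T(z)$.

The case $s=0$ is trivial, so (4) is proved.

*Passing to the limit.* By Lemma 11 and (1), there are $\delta_n\to0$ such that $\|\hat f_n-f_{\rho_n}\|_\infty\le\delta_n$ with probability tending to one. Let

$$
E_n=\{D(Z)\ne0,\ \operatorname{sign}(D(Z))f_{\rho_n}(X)\le\delta_n\}.
$$

Then $\mathbb E\,e(\hat f_n)\le\mathbb E[|D|\mathbf 1_{E_n}]+o(1)$.

For $|t|\le\delta_n$, (A1) and (A2) give $s=-\kappa D+o(1)$ uniformly in $z$. So (4), at $t=f_{\rho_n}(X)$, holds with indicator $\mathbf 1_{E_n}$ up to a uniform $o(1)$ error. Taking expectations and applying Lemma 12 yields

$$
\limsup_n\mathbb E\big[(\kappa Dh+w)\mathbf 1_{E_n}\big]\le\mathbb E\max\{w,\omega_T(Z)\}.\tag{5}
$$

As $T\to\infty$, the right side tends to $\mathbb E\max\{w,\omega(Z)\}$ by dominated convergence.

*Theorem 5.* Take $w=0$. If $\tau_0(z)<\infty$, then $\operatorname{sign}(D)\tau_0$ minimizes $C_z$, so $H\le\kappa|D|\tau_0$. For $T\ge\psi(B_{\max})/(\kappa B_{\max})$, convexity gives $\psi(|D|)\le\kappa|D|T$. Therefore $\kappa Dh\ge\psi(|D|)$. Apply Jensen's inequality in (5) and let $T\to\infty$.

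*Theorem 6(1) with $\omega=0$.* Taking $w=0$ and $T\to\infty$ in (5) gives $\mathbb E[|D|\min\{1,\tau_0\}\mathbf 1_{E_n}]\to0$. By (A1) and (A2), $\tau_0>0$ wherever $D\ne0$. Hence $\mathbb P(E_n)\to0$.

*Theorem 6(1) with $\omega>0$.* Take $w=\omega$ and $c=\mathcal E(\omega)$. Formula (2) says that $w+\kappa|D|\tau_w\ge w|D|/c$ wherever $D\neq0$. For $T\ge w/(\kappa c)$, it follows that $\kappa Dh+w\ge w|D|/c$. Letting $T\to\infty$ in (5) gives $\limsup_n\mathbb E[|D|\mathbf 1_{E_n}]\le c$. ∎

### 7.2 Proof of Theorem 6(2) and 6(3)

*Linear descent.* Suppose that some $C_{z_0}$ descends linearly. By symmetry, all its subgradients are at most $-c<0$. Choose $z\in\mathcal K$ with $D(z)<0$. Put mass $1-m$ of type $z_0$ at a point $x_0$, and mass $m$ of type $z$ at another point $x$.

If $f_\rho(x)\le1$, Lemma 11 gives

$$
2\rho f_\rho(x)\ge(1-m)c\,k(x,x_0)-m\Lambda(1).
$$

For small $m$ the right side is a positive constant. Hence $f_\rho(x)>1$ for all small $\rho$, and $e_\infty(\mathcal K)\ge m|D(z)|$.

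*The remaining cases.* We use types $z_j\in\mathcal K$, scores $M_j$ with $|M_j|\to\infty$, and subgradients $g_j\in\partial C_{z_j}(M_j)$ such that $w_j:=-M_jg_j\to w>0$. There are two cases.

- **Case A:** $w<\infty$ and $z_j=z_1$ for all $j$. If $0<\omega<\infty$, such sequences exist with $w$ arbitrarily close to $\omega$.
- **Case B:** $w=\infty$ and no $C_{z_j}$ descends linearly. Such a sequence exists if $\omega=\infty$ and no type descends linearly.

Fix a type $z$ with an overshoot $(t_1,s_1)$. Then $C_z$ is coercive, so we may assume that $z_j\ne z$ for all $j$. Fix also a wrong score $t_0$, meaning $t_0D(z)<0$, and a subgradient $s_0\in\partial C_z(t_0)$. Put $\Delta=t_1-t_0$, so that $\Delta s_0<0<\Delta s_1$. Define

$$
\Gamma=\frac1{|\Delta s_0|}+\frac1{|\Delta s_1|},\qquad\Omega^*=\frac1{\Gamma+1/w}.
$$

We show that, for every $\Omega_0\in(0,\Omega^*)$, some $P\in\mathcal P(\mathcal K)$ satisfies

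$$
\limsup_n\mathbb P\{Z=z,\ D(z)\hat f_n(X)<0\}\ge\frac{\Omega_0}{|\Delta s_0|}.\tag{6}
$$

This suffices. Multiply (6) by $|D(z)|$, let $\Omega_0\uparrow\Omega^*$, and let $t_0\to0$, so that $|s_0|\to\kappa|D(z)|$. The right side tends to $(1/|D(z)|+\kappa/|s_1|+\kappa|t_1|/w)^{-1}$, which is the expression in (2).

*Step 1: a category argument.* Let $I$ be a segment in $\mathcal X$ with endpoint $x_0$. In case A, let $\mathcal S=(I\times\{z\})\cup\{(x_0,z_1)\}$. In case B, let $\mathcal S=I\times\{z,z_1,z_2,\dots\}$. Give the types the discrete topology. The probability measures on $\mathcal S$ form a Polish space under weak convergence.

Each such measure $Q$ defines a data distribution: draw $(X,Z)$ from $Q$, and then draw $Y$ and $A$ independently with the probabilities given by $Z$. This distribution lies in $\mathcal P(\mathcal K)$ if $Z$ is a function of $X$, that is, if the slices $Q_{z'}$ of $Q$ are mutually singular.

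Mutual singularity holds on a dense $G_\delta$ set. It holds for finitely supported measures with distinct locations, and these are dense. For two slices, it is equivalent to the vanishing of

$$
\inf\Big\{\int\chi\,dQ_{z'}+\int(1-\chi)\,dQ_{z''}:\ \chi:I\to[0,1]\text{ continuous}\Big\},
$$

which is nonnegative and upper semicontinuous in $Q$.

Let $q_n(Q)$ denote the probability in (6). By strong convexity, $\hat f_n$ depends continuously on the sample. The event in (6) is therefore open, and $q_n$ is lower semicontinuous. Define the nonempty open set

$$
\mathcal V=\{Q:\Omega_0<w\,Q(Z=z_1)<\Omega^*\}\ \text{ in case A},\qquad\mathcal V=\{Q:Q(Z=z)>\Gamma\Omega_0\}\ \text{ in case B}.
$$

For each $m$, the set

$$
\mathcal U_m=\{Q\in\mathcal V:\ q_n(Q)>\Omega_0/|\Delta s_0|\text{ for some }n\ge m\}
$$

is open. By Baire's theorem, (6) follows once each $\mathcal U_m$ is shown to be dense in $\mathcal V$.

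*Step 2: a dense family.* It is enough to approximate measures in $\mathcal V$ of the form

$$
Q=\frac pN\sum_{i=1}^N\delta_{(x_i,z)}+Q',
$$

where the $x_i$ are distinct interior points of $I$ and $Q'$ is as follows.

- In case A, $Q'=(1-p)\delta_{(x_0,z_1)}$. We put $\Omega=w(1-p)$.
- In case B, $p>\Gamma\Omega_0$, and $Q'$ is a finite sum of *packets* $c(\delta_{(x_i,z_l)}+\theta\delta_{(x_i,z)})$ with $c,\theta>0$. We choose $\Omega\in(\Omega_0,p/\Gamma)$.

These measures are dense in $\mathcal V$, as one sees by taking $N$ large and $\theta$ small. In both cases $\Omega>\Omega_0$ and $p>\Gamma\Omega$. Choose $\epsilon>0$ with $(1-\epsilon)\Omega>\Omega_0$. Splitting atoms increases $N$ without changing $p$ or $\Omega$, so we may assume that Lemma 13 applies with this $\epsilon$. Let $u$, $\beta_0$ and $\vartheta_i\in[1-\epsilon,1]$ be as in that lemma.

*Step 3: choosing the distribution to fit the minimizer.* Lemma 14 gives points $\tilde x_i\to x_i$ and functions

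$$
f_j=M_jb_0k_{x_0}+\frac{M_j^2}{\Delta}\sum_{i=1}^N\big(b_ik_{x_i}-\tilde b_ik_{\tilde x_i}\big)
$$

with $f_j(x_0)=M_j$, $f_j(x_i)=t_0$ and $f_j(\tilde x_i)=t_1$. As $j\to\infty$, we have $b_0\to\beta_0$ and $b_i,\tilde b_i\to\beta_0\vartheta_i/N$.

By the first two conditions in (1), there are $n_j\to\infty$ such that $K_j:=2\rho_{n_j}M_j^2\to\Omega/\beta_0$. Let $Q_j$ give the masses

$$
\frac{K_jb_0}{w_j}\ \text{ to }(x_0,z_j),\qquad\frac{K_jb_i}{|\Delta s_0|}\ \text{ to }(x_i,z),\qquad\frac{K_j\tilde b_i}{|\Delta s_1|}\ \text{ to }(\tilde x_i,z).
$$

With the subgradients $g_j$, $s_0$ and $s_1$, these atoms contribute exactly $-2\rho_{n_j}f_j$ to $\mathbb E[sk_X]$. The first mass tends to $\Omega/w$, which is $1-p$ in case A and $0$ in case B. For each $i$, the other two masses have a sum tending to $\Gamma\Omega\vartheta_i/N<p/N$.

We place all remaining mass where it contributes nothing. We have $f_j/M_j\to u$ uniformly, and $u$ changes sign at $x_i$. So $f_j$ takes any prescribed value at points converging to $x_i$.

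- Put mass $(p-\Gamma\Omega\vartheta_i)/N+o(1)$ of type $z$ at such a point where the value of $f_j$ is a fixed minimizer of $C_z$. Choose the $o(1)$ terms so that $Q_j$ has total mass one.
- Move each packet to such a point where the value of $f_j$ is a fixed minimizer of $C_{z_l}+\theta C_z$. A minimizer exists because $C_z$ grows at least linearly and $C_{z_l}$ does not descend linearly.

At each of these points, the weighted subgradients can be chosen to sum to zero.

Thus $Q_j\to Q$. By Lemma 11, $f_j$ is the population minimizer for $Q_j$ at penalty $\rho_{n_j}$. The same lemma and (1) give $\|\hat f_{n_j}-f_j\|_\infty\to0$ in probability. All scores other than $M_j$ are bounded, so $n\rho_n^2\to\infty$ suffices here if the loss derivative at $(z_j,M_j)$ has bounded second moment. Since $f_j(x_i)=t_0$ has the wrong sign,

$$
\liminf_jq_{n_j}(Q_j)\ge\frac{(1-\epsilon)\Omega}{|\Delta s_0|}>\frac{\Omega_0}{|\Delta s_0|}.
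$$

Hence $Q_j\in\mathcal U_m$ for large $j$, which proves (6).

*Step 4: shrinking bandwidths in case B.* Only the choices of $f_j$ and $n_j$ change. At bandwidth one, let $u$ be the multiple of $e^{-x^2/2}(e^x-1-x/2)$ with $u(1)=1$. Then $u(0)=0$ and $u=\beta_0k_1-\beta k_0-\gamma k_0'$, where $\beta_0>0$ and $b:=\gamma u'(0)>0$.

Choose $n_j$ so that $K_j\to\Omega/(Nb)$, and write $\sigma=\sigma_{n_j}$ and $\nu=\Delta/(M_ju'(0))$. At bandwidth $\sigma$, let $f_j$ be the minimum-norm function with values $t_0$, $t_1$ and $M_j$ at $x_i$, $x_i+\sigma\nu$ and $x_i+\sigma$, for every $i$.

Use the basis $k_{x_i+\sigma}$, $k_{x_i}$, $(k_{x_i+\sigma\nu}-k_{x_i})/\nu$. Inner products between different indices $i$ tend to zero, because the Gaussian and its first two derivatives vanish at infinity. The Gram matrix therefore tends to a block-diagonal matrix, and the proof of Lemma 14 applies in each block.

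It follows that $f_j$ has the form in Step 3 with $b_i,\tilde b_i\to b$, except that $M_jb_0k_{x_0}$ is replaced by $\sum_iM_j(\beta_0+o(1))k_{x_i+\sigma}$. Also $f_j(x_i+\sigma\,\cdot)/M_j\to u$ locally uniformly. Step 3 now goes through with $\vartheta_i=1$ and with $N$ atoms of type $z_j$, whose masses tend to zero. ∎

### 7.3 Proof of Theorem 7

*The distribution.* Choose coordinates and $b>0$ so that $[-b,2b]\subseteq\mathcal X$. Let $\mu$ be the arcsine law on $[-b,b]$, and put $\varepsilon(x)=\operatorname{sign}\sin(1/x)$.

For all $z$ in a neighborhood of $z_*$, coercivity and convexity give $st\ge c_1|t|-c_2$ whenever $s\in\partial C_z(t)$, with fixed $c_1,c_2>0$. Since $D(z_*)=0$, we can choose $z_\pm\in\mathcal K$ in this neighborhood with $0<\pm\kappa D(z_\pm)\le\delta$, where $\delta$ is fixed below.

Let $X\sim\frac12\delta_{2b}+\frac12\mu$. The atom has type $z_0$, and a point $x\in[-b,b]$ has type $z_{\varepsilon(x)}$. Constants hidden in $\lesssim$ depend on neither $\rho$ nor $\delta$.

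*Small penalties.* Let $\rho\to0$, and write $f=f_\rho$ and $M=f(2b)$. Lemma 11 gives

$$
s(2b)h(2b)+\int sh\,d\mu=-4\rho\langle f,h\rangle\qquad(h\in\mathcal H).\tag{7}
$$

Taking $h=f$ shows that $\rho\|f\|^2\lesssim1$ and $\int|f|\,d\mu\lesssim1$. By Lemma 12, applied to the three types, $s$ is uniformly integrable, $\int\varepsilon s\,d\mu\to0$, and $s(2b)\to0$. All subgradients of $C_{z_0}$ are negative, so $M\to\infty$. Hence eventually $|s(2b)|\gtrsim1/M$.

Let $T_j$ be the Chebyshev polynomials. Put $h_j(x)=e^{-x^2/2}T_j(x/b)$ and $G_j=(2/b)^j\sqrt{j!}$, and expand $f=\sum_j\hat c_jh_j$. We use three elementary facts:

- the coefficient of $T_j$ in $x^{j+2m}$ lies in $[0,2^{1-j-2m}\binom{j+2m}m]$;
- the coefficient of $(2x)^{j-2m}$ in $T_j$ has absolute value at most $\binom{j-m}m$;
- $1\le\sqrt{j!\,(j+2m)!}/(j+m)!\le2^m$.

Together with (3), they give

$$
|\hat c_j|\le\frac{2\|f\|}{G_j}\sum_m\frac{(b/2)^{2m}2^m}{m!}\lesssim\frac{\rho^{-1/2}}{G_j},\qquad\|h_j\|\le G_j\sum_m\frac{(b/2)^{2m}}{m!}\lesssim G_j .
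$$

Orthogonality of the $T_j(\cdot/b)$ under $\mu$ also gives $|\hat c_j|\lesssim\int|f|\,d\mu\lesssim1$.

Let $N$ be the largest integer with $G_{N+1}\le\rho^{-1/2}$, so that $N\to\infty$. Put $\Phi=2+\sqrt3$, so that $\Phi^j/2\le T_j(2)\le\Phi^j$. Since $G_{j+1}/G_j\to\infty$,

$$
M\lesssim\sum_{j\le N+1}\Phi^j+\sum_{j\ge N+2}\frac{G_{N+2}}{G_j}\Phi^j\lesssim\Phi^N\lesssim h_N(2b).
$$

Now take $h=h_N$ in (7). The right side is $O(G_N/G_{N+1})=o(1)$, and $|h_N|\le1$ on $[-b,b]$. Therefore $\liminf\int|s|\,d\mu\ge c$ for a constant $c>0$ that does not depend on $\delta$. Since $\int\varepsilon s\,d\mu\to0$, we obtain $\liminf\int(-\varepsilon s)_+\,d\mu\ge c/2$.

Fix $\delta=c/4$. Where $\varepsilon f\ge0$, convexity gives $-\varepsilon s\le\delta$. Hence

$$
\liminf_{\rho\to0}\int_{\{\varepsilon f<0\}}|s|\,d\mu\ge c/4 .
$$

By uniform integrability, $\liminf_{\rho\to0}\mu\{\varepsilon f_\rho<0\}>0$.

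*Other penalties.* Suppose that $\rho_j\to\rho\in(0,\infty]$. If $\rho<\infty$, strong convexity gives $\rho_jf_{\rho_j}\to\rho f_\rho$ in $\mathcal H$. If $\rho=\infty$, then $f_{\rho_j}\to0$, and Lemma 11 gives $\rho_jf_{\rho_j}\to\frac\kappa2\mathbb E[D(Z)k_X]$.

In either case, a zero limit would force $\mathbb E[D(Z)k_X]=0$, which universality excludes. The limit is thus a nonzero real-analytic function, so it has a constant strict sign on some interval $(0,x_1)$. It strictly disagrees with $\varepsilon$ on a subinterval, and so $\liminf_je(f_{\rho_j})>0$. Every sequence of penalties has a subsequence converging in $[0,\infty]$, which completes the proof. ∎

### 7.4 Useful Lemmas

The first lemma is standard for nonnegative losses (Steinwart and Christmann, 2008, Chapter 5). We include the proof to show that the sign of the loss plays no role.

**Lemma 11.** *For any distribution, $\|f_\rho\|\le\Lambda(0)/\rho$. A function $f\in\mathcal H$ equals $f_\rho$ if and only if some random variable $\xi\in\partial\ell(Y,A,f(X))$ satisfies*

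$$
\mathbb E[\xi k_X]=-2\rho f .
$$

*In that case $s=\mathbb E[\xi\mid X]\in\partial C_Z(f(X))$ satisfies the same identity, and for $\rho=\rho_n$,*

$$
\mathbb E\|\hat f_n-f_\rho\|^2\le\frac{\mathbb E\xi^2}{4n\rho^2}\le\frac{\Lambda(\Lambda(0)/\rho)^2}{4n\rho^2}.
$$

*Proof.* The norm bound follows by comparison with $f=0$, using $\ell(y,a,t)\ge\ell(y,a,0)-\Lambda(0)|t|$.

The selections $\xi$ form a convex, weakly compact subset $\Xi$ of $L^2$. The derivative of the risk at $f$ in direction $h$ is $\max_{\xi\in\Xi}\mathbb E[\xi h(X)]$. By separation, the subdifferential of the risk is $\{\mathbb E[\xi k_X]:\xi\in\Xi\}$, which gives the optimality condition. The sum rule for subdifferentials converts $\xi$ to $s$ and back.

Finally, $n^{-1}\sum_i\xi_ik_{X_i}-\mathbb E[\xi k_X]$ is a subgradient at $f_\rho$ of the empirical objective, which is $2\rho$-strongly convex. Its expected squared norm is at most $\mathbb E\xi^2/n$. ∎

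**Lemma 12.** *Let $k$ be universal, and suppose that $\omega_0(Z)\le W<\infty$ almost surely. The functions $s=s_\rho$ of Lemma 11 are uniformly integrable and satisfy $\mathbb E[sf_\rho]\le0$. For every bounded measurable $h$, we have $\mathbb E[sh]\to0$ as $\rho\to0$.*

*Proof.* We have $\mathbb E[sf_\rho]=-2\rho\|f_\rho\|^2$ and $sf_\rho\ge-W$. Hence $2\rho\|f_\rho\|^2\le W$ and $\mathbb E|sf_\rho|\le2W$. For any event $E$ and any $T>0$,

$$
\mathbb E[|s|\mathbf 1_E]\le2W/T+\Lambda(T)\mathbb P(E),
$$

which proves uniform integrability.

For $h\in\mathcal H$, we have $|\mathbb E[sh]|\le2\rho\|f_\rho\|\|h\|\to0$. By Lusin's theorem and universality, any bounded measurable $h$ is a limit in probability of a uniformly bounded sequence in $\mathcal H$. Uniform integrability extends the convergence to such $h$. ∎

The next lemma is the main ingredient of the lower bound. The fact that each $\vartheta_i$ is close to $1$ is what makes the two bounds in Theorem 6 match.

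**Lemma 13.** *Let $k$ be Gaussian, let $I$ be a compact interval, and let $\epsilon\in(0,1)$. For all sufficiently large $N$ and all distinct $x_0,\dots,x_N\in I$, there is a function*

$$
u=\beta_0k_{x_0}-\sum_{i=1}^N\big(\beta_ik_{x_i}+\gamma_ik'_{x_i}\big),\qquad\beta_0>0,
$$

*such that $u(x_0)=1$ and, for $1\le i\le N$,*

$$
u(x_i)=0,\qquad\vartheta_i:=N\gamma_iu'(x_i)/\beta_0\in[1-\epsilon,1].
$$

*Proof.* We first show that, if $f\in\mathcal H$ vanishes at $x_1,\dots,x_N$, then

$$
\|f/(\cdot-x_i)\|\le\delta_N\|f\|,\tag{8}
$$

where $\delta_N\to0$ depends only on $I$.

Let $I\subseteq[-b,b]$ and $R=\sqrt N/5$, with $N$ so large that $R>b$. Let $F$ be as in (3). Apply the maximum principle to $F(\zeta)/\prod_{j=1}^N(\zeta-x_j)$ on $|\zeta|\le5R$. This gives

$$
\max_{|\zeta|=R}|F|\le\Big(\frac{R+b}{5R-b}\Big)^Ne^{N/2}\|f\|\le(\sqrt e/2)^N\|f\|\le\|f\|.
$$

Thus $|F(\zeta)/(\zeta-x_i)|$ is at most $\|f\|/(R-b)$ for $|\zeta|\le R$, and at most $|F(\zeta)|/(R-b)$ elsewhere. By (3), inequality (8) holds with $\delta_N=\sqrt2/(R-b)$.

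Let $V$ be the span of $k_{x_i}$ and $k'_{x_i}$ for $1\le i\le N$, and let $\Pi$ be the orthogonal projection onto $V$. These elements and $k_{x_0}$ are linearly independent, by Hermite interpolation. Put

$$
u_0=k_{x_0}-\Pi k_{x_0}=k_{x_0}-\sum_i\big(\beta_i^0k_{x_i}+\gamma_i^0k'_{x_i}\big),\qquad v=u_0(x_0)=\|u_0\|^2>0 .
$$

The function $u_0$ and its derivative vanish at $x_1,\dots,x_N$. Let $p_i\in V$ satisfy $p_i(x_j)=0$ and $p_i'(x_j)=\mathbf 1\{i=j\}$ for $1\le j\le N$. From $\langle u_0,p_i\rangle=0$ we obtain $p_i(x_0)=\gamma_i^0$.

For $g=u_0/(\cdot-x_i)$, the projection $\Pi g$ is a multiple of $p_i$. Also $g(x_0)=\langle g,u_0\rangle+(\Pi g)(x_0)$. Using (8),

$$
\frac v{|I|}\le|g(x_0)|\le\delta_N\sqrt v\Big(\sqrt v+\frac{|\gamma_i^0|}{\|p_i\|}\Big).
$$

Hence $|\gamma_i^0|\ge S\sqrt v\,\|p_i\|$, where $S:=1/(\delta_N|I|)-1\to\infty$.

Define

$$
u_1=\frac{Sv}N\sum_{j=1}^N\frac{p_j}{\gamma_j^0},\qquad\beta_0=\frac1{(1+S)v},\qquad u=\beta_0(u_0+u_1).
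$$

Then $\|u_1\|\le\sqrt v$, $u(x_0)=1$, $u(x_i)=0$ and $u'(x_i)=\beta_0Sv/(N\gamma_i^0)$. The coefficient of $k'_{x_i}$ in $u_1$ is $\langle u_1,p_i\rangle$, whose absolute value is at most $|\gamma_i^0|/S$. So $\gamma_i=\beta_0\gamma_i^0(1+\theta_i/S)$ with $|\theta_i|\le1$. It follows that $\vartheta_i=(S+\theta_i)/(S+1)$, which lies in $[1-\epsilon,1]$ for large $N$. ∎

**Lemma 14.** *Let $u$ be as in Lemma 13, and let $\Delta=t_1-t_0\ne0$. For large $|M|$, put $\nu_i=\Delta/(Mu'(x_i))$ and $\tilde x_i=x_i+\nu_i$. Let $f$ be the minimum-norm function with $f(x_0)=M$, $f(x_i)=t_0$ and $f(\tilde x_i)=t_1$ for $1\le i\le N$. Then*

$$
f=Mb_0k_{x_0}+\frac{M^2}\Delta\sum_{i=1}^N\big(b_ik_{x_i}-\tilde b_ik_{\tilde x_i}\big),
$$

*and as $|M|\to\infty$ we have $b_0\to\beta_0$, $b_i,\tilde b_i\to\gamma_iu'(x_i)$ and $f/M\to u$ in $\mathcal H$.*

*Proof.* The function $f/M$ lies in the span of $k_{x_0}$, $k_{x_i}$ and $(k_{\tilde x_i}-k_{x_i})/\nu_i$. Its inner products with these elements are $1$, $t_0/M$ and $u'(x_i)$.

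The elements converge in $\mathcal H$ to the linearly independent family $k_{x_0}$, $k_{x_i}$, $k'_{x_i}$. The inner products converge to those of $u$. Hence the coefficients of $f/M$ converge to $\beta_0$, $-\beta_i$ and $-\gamma_i$. Substituting $1/\nu_i=Mu'(x_i)/\Delta$ gives the stated form, with $b_i-\tilde b_i=O(1/|M|)$. ∎
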